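\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CCT}{\mathrm{CCT}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\bm 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
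\newcommand{\calE}{\mathcal E}
\newcommand{\Smc}{\mathcal S_{\rm mc}}
\newcommand{\Ssc}{\mathcal S_{\rm sc}}
\newcommand{\bmc}{\beta_{\rm mc}}
\newcommand{\bsc}{\beta_{\rm sc}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Trimming Thresholds for Cauchy-Aggregated Ridge-Regularized Hotelling Change-Point Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The null theory of ridge-regularized Hotelling-type (RHT) change-point tests requires each scanned segment to contain a fixed fraction of the $n$ observations. We determine how short the segments can be under Gaussian-process calibration. The dimension is proportional to $n$, the covariance has bounded norm, the ridge grid is finite, and the innovations are i.i.d.\ with $q>2$ finite moments. For the multiple-change scan the critical length is $n^{\beta}$, where $\beta$ equals $2-q/2$, $1/2$, $4/q-1/2$ and $0$ on the four ranges separated by $q=3$, $4$ and $8$. If the minimum length is $o(n)$ but polynomially larger than $n^\beta$, the fixed-ridge p-values become independent and uniform, so the analytic Cauchy p-value has asymptotically exact size at every fixed level. If it is polynomially smaller, Student innovations drive the size to one. With four moments the threshold has exact order $\sqrt{n/\log n}$. For $3<q<4$ we obtain its sharp constant, which is set by the largest ridge value in the grid. We also find the critical exponent of the single-change scan.
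\end{abstract}

\bigskip
\section{Introduction}

Scan statistics are usually trimmed, because the mean of a very short segment need not be close to Gaussian. For scalar data the effect of trimming is well understood. Maxima of standardized sums were studied by Darling and Erd\H{o}s \cite{darling1956} and by Siegmund and Venkatraman \cite{siegmund1995}. With $q$ finite moments, moving-sum procedures use windows longer than about $n^{2/q}$; see Eichinger and Kirch \cite{eichinger2018}. When short windows receive too much weight, a single extreme observation determines the maximum; see Mikosch and Ra\v{c}kauskas \cite{mikosch2010}.

In high dimensions, Gaussian approximations with shrinking windows are available for Euclidean moving sums; see Li et al.\ \cite{li2024mosum} and Wu \cite{wu2026}. Ridge-regularized Hotelling statistics, developed by Chen et al.\ \cite{chen2011} and Li et al.\ \cite{li2020}, replace the Euclidean norm by one built from the sample covariance matrix. Li and Xu \cite{lixu2026} turned them into single- and multiple-change scans and derived Gaussian-process limits when all moments are finite. Zhao, Zhou and Feng \cite{zhao2026} worked with four moments and combined the p-values over a ridge grid by the Cauchy rule of Liu and Xie \cite{liu2020}. Song, Wen and Feng \cite{song2026} gave a spatial-sign version for elliptical data.

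The null limits in \cite{lixu2026,zhao2026,song2026} all hold the trimming fraction fixed, and Li and Xu state that a vanishing fraction is outside their theory. Changes that are close to each other or to the boundary are therefore excluded. A second limitation concerns calibration. The analytic Cauchy p-value of \cite{zhao2026} is justified only as the level tends to zero, under an additional tail hypothesis. Exact size at a fixed level requires the cross-ridge dependence.

This paper shows that the second limitation disappears when the trimming fraction vanishes, and it determines how fast the fraction may vanish. We work with i.i.d.\ innovations having $q>2$ moments, under the usual conditions on the dimension, covariance and ridge grid. For both scans we find the critical exponent of the minimum segment length. Above it the analytic Cauchy test has asymptotically exact size at each level. Below it we give innovation laws under which the rejection probability approaches one, at least along a subsequence. For the multiple-change scan and $3<q<8$ we go beyond the exponent. In particular, under four moments, as in \cite{zhao2026}, the minimum length can be reduced from order $n$ to order $\sqrt{n/\log n}$ and no further.

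The proofs write each local statistic as a quadratic form in a randomly permuted ridge hat matrix. The role of the diagonal of a hat matrix in robustness goes back to Box and Watson \cite{box1962}; see Calhoun \cite{calhoun2011} for many regressors and \cite{song2026} for a related splitting. We treat the off-diagonal part by the Slepian--Stein method of Chernozhukov, Chetverikov and Kato \cite{cck2013}; Koike \cite{koike2023} has related approximations for homogeneous sums. That correlated Gaussian variables have independent extremes is a classical observation of Sibuya \cite{sibuya1960}. The thresholds come from entrywise bounds on the hat matrix and from an analysis of the windows that contain outlying observations.

Section~2 defines the statistics. Section~3 states the thresholds, Section~4 evaluates them in examples, and Section~5 discusses their scope. All proofs are in the Appendix.

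\section{Problem formulation, fixed-ridge statistics and vanishing trimming}

\subsection{Problem formulation and fixed-ridge statistics}

The statistics are those of \cite{lixu2026,zhao2026}, without modification. All results concern the null hypothesis of no change,
\[
 \bm X_j=\bm\mu+\bSigma_p^{1/2}\bm Z_j\in\R^p,\qquad j=1,\ldots,n.
\]
Let $\bS_n=n^{-1}\sum_j(\bm X_j-\bar{\bm X})(\bm X_j-\bar{\bm X})^T$ have eigenvalues $\alpha_1,\ldots,\alpha_p$, and put $\gamma_n=p/(n-1)$. A triple $s=(t_1,t_2,t_3)$ with $0\le t_1<t_2<t_3\le1$ selects the two segments $\lfloor nt_1\rfloor<j\le\lfloor nt_2\rfloor$ and $\lfloor nt_2\rfloor<j\le\lfloor nt_3\rfloor$. Write $n_1,n_2$ for their sizes and $\bm\Delta(s)$ for the difference of their means. For $\lambda>0$, set
\[
 V_\lambda(s)=\frac{n_1n_2}{n_1+n_2}\bm\Delta(s)^T(\bS_n+\lambda\bI_p)^{-1}\bm\Delta(s),
 \qquad
 D_\lambda(s)=\frac{V_\lambda(s)-p\widehat\Theta_\lambda}{(p\widehat\Gamma_\lambda)^{1/2}}.
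\]
Here $\widehat\Theta_\lambda=1-\lambda\widehat m_\lambda$ and
\[
 \widehat\Gamma_\lambda=2(1-\gamma_n\widehat\Theta_\lambda)\widehat\Theta_\lambda
 -2(\lambda\widehat m_\lambda-\lambda^2\widehat m'_\lambda),
\]
where $\widehat m_\lambda$ and $\widehat m'_\lambda$ are the averages over $j\le p$ of $\{n\alpha_j/(n-1)+\lambda\}^{-1}$ and of its square. The scan statistic is $T_\lambda=\sup_{s\in\calS}D_\lambda(s)$, where $\calS$ is one of
\[
 \Ssc(\eps)=\{(0,t,1):\eps\le t\le1-\eps\},\qquad
 \Smc(\eps)=\{s:t_2-t_1\ge\eps,\ t_3-t_2\ge\eps\}.
\]

With $l_1=t_2-t_1$ and $l_2=t_3-t_2$, the contrast
\[
 g_s=\Big(\frac{l_1l_2}{l_1+l_2}\Big)^{1/2}\big\{l_2^{-1}1_{(t_2,t_3]}-l_1^{-1}1_{(t_1,t_2]}\big\}
\]
has mean zero and norm one in $L^2[0,1]$. Let $G$ be the continuous centered Gaussian process with covariance $K_0(s,r)=\langle g_s,g_r\rangle^2$, and let $F_{\calS}$ be the distribution function of $\sup_{\calS}G$. The fixed-ridge p-value is $P_\lambda=1-F_{\calS}(T_\lambda)$.

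\subsection{Cauchy combination under vanishing trimming}

Given ridge values $\lambda_1<\cdots<\lambda_L$ and fixed positive weights $w_\ell$ with sum one, the analytic Cauchy p-value is
\[
 P_{\CCT}=\frac12-\frac1\pi\arctan\Big[\sum_{\ell=1}^Lw_\ell\tan\{\pi(1/2-P_{\lambda_\ell})\}\Big].
\]
We let $\eps=\eps_n\to0$ and call $m_n=n\eps_n$ the minimum segment length. The reference distribution $F_{\calS}$ is computed for the scan set actually used, so it accounts for the growing number of windows.

We call the scan \emph{asymptotically exact} if $(P_{\lambda_1},\ldots,P_{\lambda_L})$ converges in distribution to the uniform law on $(0,1)^L$. A convex combination of independent standard Cauchy variables is standard Cauchy. Asymptotic exactness therefore implies
\[
 \Pbb(P_{\CCT}\le\alpha)\to\alpha\qquad\text{for every }\alpha\in(0,1).
\]

\begin{remark}
At a given window the statistics $D_{\lambda_\ell}(s)$ remain correlated across $\ell$. Only their maxima become independent, and this uses $\eps_n\to0$.
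\end{remark}

\section{Asymptotic validity and its limits}

The following condition is in force throughout. The negative results choose the law of $Z$, and they hold for every covariance sequence and grid that the condition allows.

\begin{assumption}[RHT regularity with $q$ moments]\label{ass}
The entries of $\bm Z_1,\ldots,\bm Z_n$ are i.i.d.\ copies of a variable $Z$ whose law does not depend on $n$, with $EZ=0$, $EZ^2=1$ and $E|Z|^q<\infty$, where $q>2$. We have $\gamma_n\to\gamma\in(0,\infty)$ and $\sup_p\|\bSigma_p\|_{\op}<\infty$, and the spectral distribution of $\bSigma_p$ has a weak limit other than the point mass at zero. The number $L$ is fixed, and the deterministic values $\lambda_\ell=\lambda_{\ell,n}$ have limits $0<\lambda_{1,0}<\cdots<\lambda_{L,0}<\infty$. Finally, $1\le m_n=o(n)$.
\end{assumption}

Define
\[
 \bmc(q)=
 \begin{cases}
 2-q/2,&2<q\le3,\\
 1/2,&3\le q\le4,\\
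 4/q-1/2,&4\le q\le8,\\
 0,&q\ge8.
 \end{cases}
\]

\begin{theorem}[Critical exponent of the multiple-change scan]\label{thm:exp}
Suppose Assumption~\ref{ass} holds, let $\calS=\Smc(\eps_n)$, and fix $\eta>0$.
\begin{enumerate}
\item[(i)] If $m_n\ge n^{\bmc(q)+\eta}$, the scan is asymptotically exact.
\item[(ii)] If $Z$ is a standardized Student variable with $d\in(2,8)$ degrees of freedom and $m_n\le n^{\bmc(d)-\eta}$, then $\Pbb(P_{\CCT}\le\alpha)\to1$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

The function $\bmc$ is continuous, and the Student law has $q$ moments when $d>q$. Hence the exponent in (i) cannot be lowered. For every $q\ne4$ it is strictly smaller than the scalar exponent $2/q$.

The four ranges have a simple interpretation. An entry of size $x$ raises the leverage of its observation by about $\min(1,x^2/n)$. In a segment of length $m_n$ this shifts $D_\lambda$ by about $\min(1,x^2/n)\sqrt n/m_n$. The largest entry can be nearly $n^{2/q}$, which gives the exponent $4/q-1/2$, and this vanishes at $q=8$. Leverage cannot exceed one, which gives the plateau at $1/2$. For $q<3$ a critical window contains many saturated observations, and the fluctuation of their number dominates.

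The next result gives a necessary and sufficient condition. Its case $q=4$ corresponds to the moment assumption of \cite{zhao2026}.

\begin{theorem}[Exact order for $4\le q<8$]\label{thm:order}
Suppose Assumption~\ref{ass} holds with $4\le q<8$, and let $\calS=\Smc(\eps_n)$. If
\[
 \liminf_{n\to\infty}\frac{m_n\sqrt{\log n}}{n^{4/q-1/2}}>0,
\]
the scan is asymptotically exact. If this lower limit is zero, there is a symmetric law of $Z$ with variance one and $E|Z|^q<\infty$ such that $\limsup_n\Pbb(P_{\CCT}\le\alpha)=1$ for every $\alpha\in(0,1)$.
\end{theorem}

On the plateau the transition occurs at a specific constant. Let $\bX=(\bm X_1,\ldots,\bm X_n)$. Under Assumption~\ref{ass}, the spectral distribution of $n^{-1}\bX^T\bX$ converges weakly in probability to the companion Mar\v{c}enko--Pastur law $\underline F$ \cite{silverstein1995}. This law puts positive mass on $(0,\infty)$ and has a density there \cite{silversteinchoi1995}. Put
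\[
 I_k(\lambda)=\int(x+\lambda)^{-k}\,d\underline F(x),\qquad
 \chi(\lambda)=\frac{I_1(\lambda)}{[2\{I_2(\lambda)-I_1(\lambda)^2\}]^{1/2}}.
\]
The derivative of $\log(I_2/I_1^2)$ is $2(I_2/I_1-I_3/I_2)$, which is negative by the Cauchy--Schwarz inequality. Thus $\chi$ is strictly increasing.

\begin{theorem}[Sharp constant for $3<q<4$]\label{thm:const}
Suppose Assumption~\ref{ass} holds with $3<q<4$, let $\calS=\Smc(\eps_n)$, and put
\[
 m_n^*=\frac{\chi(\lambda_{L,0})}{1-\sqrt{4-q}}\sqrt{\frac n{\log n}}.
\]
If $\liminf_n m_n/m_n^*>1$, the scan is asymptotically exact. If $\limsup_n m_n/m_n^*<1$ and $Z$ is a standardized Student variable with $d>q$ degrees of freedom, $d$ sufficiently close to $q$, then $\Pbb(P_{\CCT}\le\alpha)\to1$ for every $\alpha\in(0,1)$.
\end{theorem}

The single-change scan has short segments only at the two ends of the sample, so most outlying observations never enter one. Its exponent is
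\[
 \bsc(q)=
 \begin{cases}
 2-q/2,&2<q\le3,\\
 1/(q-2)-1/2,&3\le q\le4,\\
 0,&q\ge4.
 \end{cases}
\]

\begin{theorem}[Critical exponent of the single-change scan]\label{thm:sc}
Suppose Assumption~\ref{ass} holds, let $\calS=\Ssc(\eps_n)$, and fix $\eta>0$. If $m_n\ge n^{\bsc(q)+\eta}$, the scan is asymptotically exact. If $q<4$ and $m_n\le n^{\bsc(q)-\eta}$, there is a symmetric law of $Z$ with variance one and $E|Z|^q<\infty$ such that $\limsup_n\Pbb(P_{\CCT}\le\alpha)=1$ for every $\alpha\in(0,1)$.
\end{theorem}

\section{Examples}

The simulations in \cite{zhao2026} use Gaussian and standardized $t_5$ innovations. Take $m_n=n^\beta$ with $0<\beta<1$ and any design satisfying Assumption~\ref{ass}. For Gaussian innovations both scans are asymptotically exact for every $\beta$. For $t_5$ innovations this remains true of the single-change scan. The size of the multiple-change test, however, tends to $\alpha$ when $\beta>3/10$ and to one when $\beta<3/10$.

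For $\bSigma_p=\bI_p$ the constant in Theorem~\ref{thm:const} is explicit. The Mar\v{c}enko--Pastur equation says that $z=1/I_1(\lambda)$ is the positive root of $\lambda=z-\gamma z/(1+z)$. Since $I_2/I_1^2=dz/d\lambda$,
\[
 \chi(\lambda)^2=\frac{(1+z)^2-\gamma}{2\gamma}.
\]
When $\gamma=2$, the grid of \cite{zhao2026} runs from $\lambda=0.1$ to $\lambda=1$. Here $\chi(0.1)\approx0.83$ and $\chi(1)=(1+\sqrt2)^{1/2}\approx1.55$. On the plateau, the full grid therefore needs segments almost twice as long as its smallest ridge value would need alone. Zhao, Zhou and Feng recommend excluding very small ridge values for finite-sample reasons. Under heavy tails the upper end of the grid matters as well.

\section{Discussion}

Vanishing trimming allows shorter segments and makes the analytic Cauchy p-value asymptotically exact at fixed levels. Theorems~\ref{thm:exp}--\ref{thm:sc} show how far this can be taken. The price is a critical value that diverges, like $\{2\log(1/\eps_n)\}^{1/2}$ for the multiple-change scan. Independence is also approached slowly when ridge values are close, and we make no finite-sample claim.

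The negative results concern the calibration through $F_{\calS}$ and do not apply to permutation calibration. Two questions remain. For $q\le3$, for $q\ge8$ and for the single-change scan, we identify the exponent but not the logarithmic factor. We also do not study power under vanishing trimming.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{Proofs}

Write $\eps=\eps_n$ and $m=m_n$, and take $\bm\mu=0$ by translation invariance. We omit the ridge index when it plays no role. Positive constants $c,C$ may change from line to line, and ``w.h.p.'' means with probability tending to one. All arguments also apply along subsequences.

For families of variables, $\xi_i\prec\zeta_i$ means that $\sup_i|\xi_i|/\zeta_i=O_p(n^\tau)$ for every $\tau>0$. This holds if the family has polynomial size and $\|\xi_i/\zeta_i\|_{L^k}\le C_k\log n$ for all $k$. A family is \emph{negligible} if its supremum in absolute value is $O_p(n^{-c})$ for some $c>0$. Vector norms are written $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. For a matrix, $\|\bB\|_{\max}=\max_{i,j}|B_{ij}|$ and $\sigma(\bB)^2=\sum_jB_{jj}^2$.

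Besides the inequalities of Bernstein, Doob, Dudley and Borell, we use the following results.
\begin{enumerate}
\item[(R1)] For independent centered Hilbert-space variables with norms at most $b$, and $k\ge2$, one has $\|\sum Y_i\|_{L^k}\le Ck\{(\sum E|Y_i|^2)^{1/2}+b\}$ \cite{pinelis1994}. For independent centered real variables and $1\le k\le2$, one has $E|\sum Y_i|^k\le2\sum E|Y_i|^k$ \cite{vonbahr1965}.
\item[(R2)] If $(Y_i')$ is an independent copy of an independent sequence $(Y_i)$ and $k\ge1$, then $\|\sum_{i\ne j}f_{ij}(Y_i,Y_j)\|_{L^k}\le C\|\sum_{i\ne j}f_{ij}(Y_i,Y_j')\|_{L^k}$ \cite[Theorem 3.1.1]{delapena1999}.
\item[(R3)] The supremum $T$ of a bounded separable centered Gaussian process with unit variance satisfies $\sup_x\Pbb(|T-x|\le u)\le4u(ET+1)$ \cite[Theorem 2.1]{cck2014}.
\item[(R4)] Consider two centered Gaussian vectors with unit variances and correlations $\rho_{ij},\rho'_{ij}$. Suppose $\max(|\rho_{ij}|,|\rho'_{ij}|)\le\rho_*<1$ whenever $\rho_{ij}\ne\rho'_{ij}$. At a point whose coordinates all exceed $u>0$, their distribution functions differ by at most $C(\rho_*)e^{-u^2/(1+\rho_*)}\sum_{i,j}|\rho_{ij}-\rho'_{ij}|$ \cite[Theorem 4.2.1]{llr1983}.
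\end{enumerate}

Give a triple the coordinates $\varpi(s)=(t_2/\eps,\log l_1,\log l_2)$. On $\Smc(\eps/2)$,
\begin{equation}\label{eq:metric}
 \tfrac12E\{G(s)-G(r)\}^2\le\|g_s-g_r\|_2^2\le C|\varpi(s)-\varpi(r)|_1 .
\end{equation}
The first inequality is $1-x^2\le2(1-x)$. For the second, translating $g_s$ by $u$ changes it by at most $C|u|/\eps$ in squared norm. Nested normalized indicators of lengths $l,l'$ have squared distance at most $|\log(l/l')|$. Finally, the coefficients of the two normalized indicators in $g_s$ are bounded Lipschitz functions of $\log(l_1/l_2)$.

\begin{lemma}[Gaussian scans]\label{lem:gauss}
Let $\eps\to0$. Put $a=1/\eps$ if $\calS=\Smc(\eps)$, and $a=\log(1/\eps)$ if $\calS=\Ssc(\eps)$.
\begin{enumerate}
\item[(a)] If the middle points $t_2$ of $\calT\subset\Smc(\eps/2)$ lie in $N$ intervals of length $\eps$, then, uniformly in $\calT$, $\sup_{\calT}G\le\sqrt{2\log N}+o_p\{\sqrt{\log(1/\eps)}\}$.
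\item[(b)] $\sup_{\calS}G=\{1+o_p(1)\}\sqrt{2\log a}$.
\item[(c)] Let $(G_1,\ldots,G_L)$ be centered Gaussian with covariance $\rho_{\ell k}K_0(s,r)$. Uniformly in $x\in\R^L$ and in correlation matrices with $\max_{\ell\ne k}|\rho_{\ell k}|\le\rho_*<1$,
\[
 \Pbb\Big(\sup_{\calS}G_\ell\le x_\ell\text{ for all }\ell\Big)-\prod_\ell F_{\calS}(x_\ell)\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For one interval, $\varpi(s)$ lies in a box with sides $1$, $\log(2/\eps)$ and $\log(2/\eps)$. By \eqref{eq:metric} and Dudley's bound, the expected supremum is $O\{\sqrt{\log\log(1/\eps)}\}$. Borell's inequality and a union bound give (a), and hence the upper bound in (b) for $\Smc$. The lower bound follows from $\lfloor1/(2\eps)\rfloor$ windows with disjoint supports, whose values are independent. On $\Ssc$, in the time $\log\{t/(1-t)\}$, $G$ is the stationary Ornstein--Uhlenbeck process with correlation $e^{-|u|}$ on an interval of length $\{2+o(1)\}a$. In that case (b) is classical \cite{darling1956}.

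For (c), fix a small $\tau>0$. We construct a finite set $\mathcal N\subset\calS$ with
\begin{equation}\label{eq:net}
 \sup_{\calS}G-\max_{\mathcal N}G=O_p(a^{-\tau/3}),\qquad
 \sum_{s,r\in\mathcal N}K_0(s,r)\le Ca^{1+8\tau}.
\end{equation}
For $\Ssc$, a grid of mesh $a^{-\tau}$ in the transformed time has both properties. For $\Smc$, part (b) shows that w.h.p.\ the supremum is not attained on $\Smc(\eps^{1-\tau})$. Among the other triples, take one from each nonempty cube of a grid of mesh $\eps^\tau$ in the coordinates $\varpi$. Dudley's bound gives the first property. The longer segment of $s$ carries the share $\min(l_1,l_2)/(l_1+l_2)$ of $\|g_s\|_2^2$. Thus, for $s\in\mathcal N$, the share at distance more than $u$ from $t_2$ is at most $\eps^{1-\tau}/u$. For $s,r\in\mathcal N$ with middle points $t_2,t_2'$ this gives
\[
 K_0(s,r)\le\min\{1,\,C\eps^{1-\tau}/|t_2-t_2'|\}.
\]
Each interval of length $\eps$ contains the middle points of at most $C\eps^{-3\tau}\log^2(1/\eps)$ elements of $\mathcal N$. Summing over pairs of intervals gives the second property.

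By (b), both terms in (c) are $o(1)$ unless all $x_\ell>\{2(1-\tau)\log a\}^{1/2}$. By (R3) and \eqref{eq:net} we may replace $\calS$ by $\mathcal N$. Now compare with independent $G_1,\ldots,G_L$. Only cross-ridge correlations change, so (R4) bounds the difference by $Ca^{1+8\tau-2(1-\tau)/(1+\rho_*)}$. This tends to zero for small $\tau$.
\end{proof}

\begin{lemma}[Linear and bilinear forms]\label{lem:forms}
Let $Y$ have at most $Cn$ i.i.d.\ coordinates. Let $f,g$ be bounded functions that are centered under their common law, applied coordinatewise. For deterministic $\bm v,\bB$ and $k\ge2$,
\begin{align}
 \|\bm v^Tf(Y)\|_{L^k}&\le Ck\big(|\bm v|_2\|f\|_2+|\bm v|_\infty\|f\|_\infty\big),\label{eq:lin}\\
 \|f(Y)^T\bB g(Y)-\langle f,g\rangle\tr\bB\|_{L^k}
 &\le C_k\log n\,\big\{\|\bB\|_F\|f\|_2\|g\|_2+\sigma(\bB)\|fg\|_2\notag\\
 &\qquad+\|\bB\|_{\op}(\|f\|_\infty\|g\|_2+\|f\|_2\|g\|_\infty)\notag\\
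 &\qquad+\|\bB\|_{\max}\|f\|_\infty\|g\|_\infty\big\}.\label{eq:bil}
\end{align}
Next let $U=(U_1,\ldots,U_n)$ be i.i.d.\ uniform on $[0,1]$ and $\|\bB\|_{\op}\le Cn^{-1/2}$. Simultaneously over centered step functions $f,g$ with at most six jumps, $L^2$ norm at most $C$ and supremum norm at most $C\eps^{-1/2}$,
\begin{equation}\label{eq:unif}
 f(U)^T\bB g(U)\prec\Big\{\|\bB\|_F+\frac{\sigma(\bB)}{\sqrt\eps}+|\tr\bB|\Big\}\|f\|_2
 +\frac{\|\bB\|_{\max}}{\sqrt\eps}\|f\|_\infty+m^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lin} is (R1), and it also controls the diagonal in \eqref{eq:bil}. By (R2) the off-diagonal part may be replaced by $\bm v^Tg(Y')$, where $v_j=\sum_{i\ne j}B_{ij}f(Y_i)$. Apply \eqref{eq:lin} given $Y$. By (R1) in Euclidean space, the $L^k$ norm of $|\bm v|_2$ is at most $C_k(\|\bB\|_F\|f\|_2+\|\bB\|_{\op}\|f\|_\infty)$. By \eqref{eq:lin} with exponent $k+\log n$, that of $|\bm v|_\infty$ is at most $C_k\log n\,(\|\bB\|_{\op}\|f\|_2+\|\bB\|_{\max}\|f\|_\infty)$. This proves \eqref{eq:bil}.

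Hence \eqref{eq:unif} holds over the centered versions of step functions with jump points and heights in $n^{-10}\mathbb Z$, a family of polynomial size. W.h.p.\ the $U_i$ are $n^{-4}$-separated. Each jump of a general $f$ can then be moved to a neighbouring lattice point without crossing any $U_i$. After rounding the heights and recentering, $f(U)$ changes by $O(n^{-9})$ in each entry, and the two norms of $f$ increase by $O(n^{-4})$. The term $m^{-1/2}$ absorbs these errors.
\end{proof}

Put $\bPi=\bI_n-n^{-1}\one\one^T$ and $\nu=p\widehat\Gamma_\lambda$, and define
\[
 \bH=n^{-1}\bPi\bX^T(\bS_n+\lambda\bI_p)^{-1}\bX\bPi,\qquad
 \bar h=\frac{\tr\bH}{n-1},\qquad
 \bM=\nu^{-1/2}(\bH-\bar h\bPi).
\]
Then $\bM\one=0$ and $\tr\bM=0$. Let $\bm g_s\in\R^n$ equal $\{nn_1n_2/(n_1+n_2)\}^{1/2}$ times $-1/n_1$ on the first segment of $s$, the same factor times $1/n_2$ on the second, and zero elsewhere.

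\begin{lemma}[Hat-matrix representation]\label{lem:hat}
We have $|D_\lambda(s)-\bm g_s^T\bM\bm g_s|\le\nu^{-1/2}$. W.h.p., $\nu\asymp n$, $\|\bM\|_{\op}\le Cn^{-1/2}$ and $2\|\bM\|_F^2=1+O(n^{-1})$. The largest eigenvalue of $\bM_\ell$ is at most
\[
 (1-\bar h)\nu^{-1/2}=\{\chi(\lambda_{\ell,0})+o_p(1)\}n^{-1/2}.
\]
For some constant $\rho_*<1$, the correlations $\widehat\rho_{\ell k}=\tr(\bM_\ell\bM_k)/(\|\bM_\ell\|_F\|\bM_k\|_F)$ satisfy $\max_{\ell\ne k}|\widehat\rho_{\ell k}|\le\rho_*$ w.h.p.
\end{lemma}

\begin{proof}
Add or delete zeros so that the list of the $\alpha_j$ has length $n-1$. The eigenvalues of $\bH$ on $\one^\perp$ are $h_j=\alpha_j/(\alpha_j+\lambda)\in[0,1]$. Let $h_j'=\alpha_j/\{\alpha_j+\lambda(n-1)/n\}$, with average $\bar h'$. Then $0\le h_j'-h_j\le1/n$, and substitution gives
\[
 p\widehat\Theta_\lambda=(n-1)\bar h',\qquad \nu=2\sum_j(h_j'-\bar h')^2.
\]
Since $\bm g_s\perp\one$ and $|\bm g_s|_2^2=n$, we have $V_\lambda(s)=\bm g_s^T\bH\bm g_s=\nu^{1/2}\bm g_s^T\bM\bm g_s+n\bar h$. Moreover $|n\bar h-(n-1)\bar h'|\le1$, and $\sqrt2\|\bH-\bar h\bPi\|_F$ is within $(2/n)^{1/2}$ of $\nu^{1/2}$.

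Centering has finite rank, so the empirical law of the $\alpha_j$ tends to $\underline F$. Hence $1-\bar h\to\lambda I_1$ and $\nu/n\to2\lambda^2(I_2-I_1^2)>0$ in probability, at the limiting ridge value. Likewise $\widehat\rho_{\ell k}$ tends to the correlation of $(x+\lambda_{\ell,0})^{-1}$ and $(x+\lambda_{k,0})^{-1}$ under $\underline F$. For $\ell\ne k$ these two functions and the constant function are linearly independent on the infinite support of $\underline F$. The limit is therefore less than one in absolute value.
\end{proof}

We may assume $q\le8$, since larger $q$ gives the same exponents. Put
\[
 \bar q=\min(q,4),\qquad \bar b=n^{\min(1/2,\,2/q)},\qquad
 \calE(b)=\{j:|\bm Z_j|_\infty>b\}.
\]
For $b\to\infty$ we have $\Pbb(|Z|>b)=o(b^{-q})$, so $|\calE(b)|\le n^2b^{-q}$ w.h.p. For $q\ge4$ the largest entry is $o_p(\bar b)$, and $\calE(\bar b)$ is empty w.h.p. For $q\ge3$ we have $\bar b^2n^{-3/2}=n^{\bmc(q)-1}$.

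\begin{lemma}[Entries of the hat matrix]\label{lem:entries}
\leavevmode
\begin{enumerate}
\item[(a)] $\sum_j|M_{jj}|^{\bar q/2}=O_p(n^{2-3\bar q/4})$ and $\sigma(\bM)^2=O_p(n^{1-\bar q/2})$.
\item[(b)] Let $n^{1/\bar q}\le b\le\bar b$. Put $b_j=\bar b$ for $j\in\calE(b)$ and $b_j=b$ otherwise. Then $M_{ij}\prec b_ib_jn^{-3/2}$.
\item[(c)] If $4\le q<8$, then $\max_j|M_{jj}|=o_p(\bar b^2n^{-3/2})$.
\item[(d)] Suppose $x_n\ge n^{1/\bar q+c}$, $n^2\Pbb(|Z|\ge x_n)\to\infty$ and $1/\log n\le c_n\to0$. Put $u_n=c_nx_n^2/n$. W.h.p.\ there are at least $cn^2\Pbb(|Z|\ge x_n)$ indices $j$ with $|\bm Z_j|_\infty\ge x_n$ such that, uniformly over them and for every $\ell$,
\[
 (\bM_\ell)_{jj}\ge\{\chi(\lambda_{\ell,0})-o_p(1)\}\,n^{-1/2}\frac{u_n}{C+u_n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bR=(n^{-1}\bX\bX^T+\lambda\bI_p)^{-1}$, and let $\bR_j,\bR_{ij}$ be the same matrix with the indicated columns of $\bX$ deleted. Put
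\[
 \bN=\bI_n-n^{-1}\bX^T\bR\bX=\lambda(n^{-1}\bX^T\bX+\lambda\bI_n)^{-1},\qquad
 \bm y=\bN\one/(\one^T\bN\one)^{1/2}.
\]
On $\one^\perp$, the matrix $\bPi-\bH$ is the inverse of the compression of $\bN^{-1}$. Block inversion gives $\bPi-\bH=\bN-\bm y\bm y^T$, that is,
\begin{equation}\label{eq:M}
 \nu^{1/2}\bM=(1-\bar h)\bPi-\bN+\bm y\bm y^T.
\end{equation}
Since $0\le\bN\le\bI_n$, we have $|\bm y|_2\le1$. Also $\one^T\bN\one\ge n^2/\one^T\bN^{-1}\one=n/(1+|\bar{\bm X}|_2^2/\lambda)$ and $E|\bar{\bm X}|_2^2\le C$. Hence $|y_j|\le O_p(n^{-1/2})|(\bN\one)_j|$ for all $j$.

Set $\psi=n^{-1}\tr(\bR\bSigma_p)\le C$ and
\[
 \bA_j=\bSigma_p^{1/2}\bR_j\bSigma_p^{1/2},\quad
 e_j=n^{-1}\bm Z_j^T\bA_j\bm Z_j-\psi,\quad
 \bm v_{ji}=n^{-1}\bSigma_p^{1/2}\bR_j\bm X_i,\quad
 \bm v_j=\sum_{i\ne j}\bm v_{ji}.
\]
The Sherman--Morrison formula gives, for $i\ne j$,
\begin{equation}\label{eq:SM}
 N_{jj}=\frac1{1+\psi+e_j},\qquad N_{ij}=-N_{jj}\bm Z_j^T\bm v_{ji},\qquad
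 (\bN\one)_j=N_{jj}(1-\bm Z_j^T\bm v_j).
\end{equation}
The quantities $\bA_j,\bm v_{ji},\bm v_j$ are independent of $\bm Z_j$. We have $\|\bA_j\|_{\op}\le C$, and $|\tr\bA_j-n\psi|\le C$ because $\bR_j-\bR$ has rank at most one. The product of $\bR_j$ with the remaining columns of $\bX$ has norm at most $C\sqrt n$. Thus $|\bm v_{ji}|_2\le Cn^{-1/2}$ and $|\bm v_j|_2\le C$.

\emph{Part (a).} Use (R1) for the diagonal of $\bm Z_j^T\bA_j\bm Z_j$ and the variance for its off-diagonal part. This gives $E|ne_j|^{\bar q/2}\le Cn$. Put $\tilde e_j=(1+\psi)^{-1}-N_{jj}+y_j^2$. Then $|\tilde e_j|\le|e_j|+y_j^2$, so $\sum_j|\tilde e_j|^{\bar q/2}=O_p(n^{2-\bar q/2})$. Since $\tr\bM=0$, \eqref{eq:M} and Jensen's inequality give
\begin{equation}\label{eq:diag}
 \nu^{1/2}M_{jj}=\tilde e_j-\bar e,\qquad
 \bar e=\frac1n\sum_j\tilde e_j=\frac1{1+\psi}-\frac{n-1}n(1-\bar h)=O_p(n^{2/\bar q-1}).
\end{equation}
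The first claim follows. The second follows from it and $|M_{jj}|\le Cn^{-1/2}$.

\emph{Part (b).} Write $\bm Z_j=\bm Z_j'+\bm Z_j''$, where $\bm Z_j'$ keeps the entries of absolute value at most $b$. Since $n\le b^{\bar q}$, we have $|E\bm Z_j'|_2\le C$. A truncated entry $Z'$ also satisfies $n|\operatorname{Var}Z'-1|\le Cb^2$ and $nE(Z')^4\le Cb^4$. Thus \eqref{eq:lin} and \eqref{eq:bil}, applied to the centered entries, give
\begin{equation}\label{eq:trunc}
 \bm v^T\bm Z_j'\prec|\bm v|_2+b|\bm v|_\infty,\qquad
 ne_j-(\bm Z_j'')^T\bA_j\bm Z_j''\prec b^2+b|\bm Z_j''|_1 .
\end{equation}
The first bound holds over any polynomial family of vectors $\bm v$ independent of $\bm Z_j$. The second uses its consequence $|\bA_j\bm Z_j'|_\infty\prec b$.

The vector $n\bm v_{ji}$ is a multiple, with factor in $[0,1]$, of $\bSigma_p^{1/2}\bR_{ij}\bSigma_p^{1/2}\bm Z_i$. By \eqref{eq:SM} and \eqref{eq:trunc},
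\[
 |\bm v_{ji}|_\infty\prec b_i/n,\qquad y_i\prec b_in^{-1/2}
\]
for $i\notin\calE(b)$. These bounds also hold for $i\in\calE(b)$. If $q\le4$ they follow from the Euclidean bounds above, and if $q>4$ from the case $b=\bar b$. For $j\notin\calE(b)$ and $i\ne j$ we now get $N_{ij}\prec n^{-1/2}+bb_i/n\le2bb_i/n$ and $\tilde e_j\prec b^2/n$. With \eqref{eq:M} and \eqref{eq:diag}, this proves (b) when at least one index is outside $\calE(b)$. For two indices in $\calE(b)$, use $\|\bM\|_{\op}\le Cn^{-1/2}$ if $q\le4$, and the case $b=\bar b$ if $q>4$.

\emph{Part (c).} Take $b=\bar bn^{-\delta}$ with $\delta$ small. The expected number of columns with two entries above $b$ is $O(n^3b^{-2q})=o(1)$. Hence $\max_j|\bm Z_j''|_1=o_p(\bar b)$. By \eqref{eq:SM} and \eqref{eq:trunc}, $\max_j(|e_j|+y_j^2)=o_p(\bar b^2/n)$. Also $\bar e=O_p(n^{-1/2})=o_p(\bar b^2/n)$ because $q<8$. Now use \eqref{eq:diag}.

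\emph{Part (d).} Take $b=n^{1/\bar q}$, so that $p\Pbb(|Z|>b)\to0$. At least $cp$ rows $i$ have $(\bSigma_p)_{ii}\ge c$. For such a row let $\bm v$ be the $i$th column of $\bSigma_p^{1/2}$. Then $(\bA_j)_{ii}=\bm v^T\bR_j\bm v\ge|\bm v|_2^4/\bm v^T\bR_j^{-1}\bm v$, and so $E\{1/(\bA_j)_{ii}\}\le C$.

Consider the columns with exactly one entry above $b$ in absolute value, where this entry is at least $x_n$ in absolute value and lies in such a row $i$. Their number is binomial, with mean of order $n^2\Pbb(|Z|\ge x_n)$. By independence and Markov's inequality, the expected number among them with $(\bA_j)_{ii}<2c_n$ for some ridge value is $O(c_n)$ times that mean. For the others, \eqref{eq:trunc} gives $e_j\ge u_n$ w.h.p. Then \eqref{eq:diag} yields
\[
 \nu^{1/2}M_{jj}\ge\frac1{1+\psi}\cdot\frac{u_n}{1+\psi+u_n}-\bar e .
\]
Here $\bar e=o_p\{\min(1,u_n)\}$ and $(1+\psi)^{-1}=1-\bar h+o_p(1)$. Lemma~\ref{lem:hat} completes the proof.
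\end{proof}

Attach to the observations i.i.d.\ uniform labels $U_1,\ldots,U_n$, independent of $\bX$, and compute all statistics after sorting the observations by label. This does not change their law. We keep $\bM$ indexed by the original order, so that it is independent of $U$, and permute $\bm g_s$ accordingly. Define
\[
 Y(r)=g_r(U)^T\bM g_r(U).
\]
A triple $r$ \emph{matches} $s$ if its two intervals contain exactly the labels of the two segments of $s$. One matching triple is $\hat s=(U_{(\lfloor nt_i\rfloor)})_{i=1}^3$, where $U_{(0)}$ is read as $0$ and $U_{(n)}$ as $1$.

\begin{lemma}[Random time labels]\label{lem:labels}
Let $m\ge n^c$ and $\theta=m^{-1/3}$, and let $\calS(\cdot)$ be either scan family. The following hold w.h.p. For each $s\in\calS(\eps)$ we have $\hat s\in\calS\{(1-C\theta)\eps\}$. Each $r\in\calS\{(1+C\theta)\eps\}$ matches some $s\in\calS(\eps)$. The sets $\calS(\eps)$ and $\{\hat s:s\in\calS(\eps)\}$ are within Hausdorff distance $C\theta\eps$ in $\R^3$. Over all matching pairs with $s\in\calS(\eps)$,
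\begin{equation}\label{eq:match}
 D_\lambda(s)-Y(r)\prec\theta\{1+\eps^{-1/2}\sigma(\bM)+\eps^{-1}\|\bM\|_{\max}\}.
\end{equation}
If both triples have the form $(0,t,1)$, then also
\begin{equation}\label{eq:matchsc}
 D_\lambda(s)=\{1+O(\theta)\}Y(r)+O(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
By Bernstein's inequality and a union bound, w.h.p.\ every interval $I$ of length at least $\eps/4$ contains $n|I|\{1+O(\theta)\}$ labels, and every gap between labels is at most $\theta\eps$. This gives the first claim. For the second, apply the empirical distribution function of the labels to the coordinates of $r$. The resulting $s$ has $\hat s$ within $C\theta\eps$ of $r$. A triple with minimum length $\eps'$ can be brought to minimum length $\eps''>\eps'$ by clamping $t_2$ to $[\eps'',1-\eps'']$ and then moving $t_1,t_3$ outwards as needed. No coordinate moves by more than $2(\eps''-\eps')$. The third claim follows.

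For a matching pair, $\bm g_s=\tilde g(U)$, where $\tilde g$ is $g_r$ with its two heights multiplied by factors $1+O(\theta)$. The function $f=\tilde g-\int\tilde g-g_r$ has $\|f\|_2\le C\theta$ and $\|f\|_\infty\le C\theta\eps^{-1/2}$. Since $\bM\one=0$,
\[
 \bm g_s^T\bM\bm g_s-Y(r)=f(U)^T\bM(f+2g_r)(U).
\]
Now \eqref{eq:unif} and Lemma~\ref{lem:hat} give \eqref{eq:match}. In the single-change case $\tilde g-\int\tilde g$ is a scalar multiple $1+O(\theta)$ of $g_r$, which gives \eqref{eq:matchsc}.
\end{proof}

Let $\calE\subset\{1,\ldots,n\}$ be determined by $\bX$. Let $\bW_\ell$ be $\bM_\ell$ with its diagonal, and its rows and columns in $\calE$, set to zero. Put
\[
 Q_\ell(r)=g_r(U)^T\bW_\ell g_r(U),\qquad T_\ell^\circ=\sup_{s\in\calS}Q_\ell(\hat s).
\]
W.h.p.\ we have
\begin{equation}\label{eq:W}
 \|\bW\|_{\op}\le Cn^{-1/2},\qquad \|\bM-\bW\|_F^2\le\sigma(\bM)^2+C|\calE|/n.
\end{equation}

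\begin{lemma}[Gaussian approximation]\label{lem:approx}
Suppose $m\ge n^c$, and suppose $|\calE|/n$ and $\|\bW_\ell\|_{\max}/\eps$ are negligible.
\begin{enumerate}
\item[(a)] On $\Smc(\eps/2)$ we have $Q(r)\prec1$ and $Q(s)-Q(r)\prec\|g_s-g_r\|_2+n^{-c}$.
\item[(b)] Let $\calT\subset\Smc(\eps/2)$ be determined by $\bX$ and $(U_j)_{j\in\calE}$. Given these variables, the joint distribution functions of $(\sup_{\calT}Q_\ell)_\ell$ and $(\sup_{\calT}G_\ell)_\ell$ differ uniformly by $o_p(1)$, where $(G_\ell)$ has covariance $\widehat\rho_{\ell k}K_0$.
\item[(c)] If each $T_\ell'-T_\ell^\circ$ is negligible, then $\{1-F_{\calS}(T_\ell')\}_\ell$ converges in distribution to the uniform law on $(0,1)^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:unif}, because $Q(s)-Q(r)=(g_s-g_r)(U)^T\bW(g_s+g_r)(U)$.

For (b), note that $Q$ does not involve the labels in $\calE$. By \eqref{eq:W} and Lemmas~\ref{lem:hat} and \ref{lem:entries}(a), there is $c_0>0$ such that w.h.p.
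\[
 m^{-1/2}+\|\bW_\ell\|_{\max}/\eps+|2\tr(\bW_\ell\bW_k)-\widehat\rho_{\ell k}|\le\kappa^{-5},\qquad \kappa=n^{c_0}.
\]
Fix such matrices, and fix $\calT$. By (R3), polynomially small shifts of the levels change Gaussian probabilities by $o(1)$. By (a), \eqref{eq:metric} and Dudley's bound, we may therefore replace $\calT$ by a subset of polynomial size that is $n^{-1}$-dense in the coordinates $\varpi$. Regard $Q$ and $G$ as independent vectors indexed by $i=(\ell,s)$, and put $x_i=x_\ell$.

Let $\phi$ be a fixed smooth nonincreasing function equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Set
\[
 F(y)=\phi\Big(\log\sum_ie^{\kappa(y_i-x_i)}\Big),\qquad
 \pi_i(y)=\frac{e^{\kappa(y_i-x_i)}}{\sum_{i'}e^{\kappa(y_{i'}-x_{i'})}}.
\]
The function $F$ lies between the indicators of $\max_i(y_i-x_i)\le-C\kappa^{-1}\log n$ and of $\max_i(y_i-x_i)\le\kappa^{-1}$. It suffices to show that $EF(Q)-EF(G)\to0$ uniformly in $x$. Differentiation and H\"older's inequality give
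\[
 \sum_{i,i'}|\partial_{ii'}F|\le C\kappa^2,\qquad
 |\nabla^3F(y)[u,v,w]|\le C\kappa^3\sum_i\pi_i(y)(|u_i|^3+|v_i|^3+|w_i|^3).
\]
A shift of $y$ by at most $1/\kappa$ in each coordinate changes every $\pi_i$ by a factor at most $e^2$.

Define $\xi_j(\ell,s)=2g_s(U_j)\{\bW_\ell g_s(U)\}_j$. Then $Q=\frac12\sum_j\xi_j$, the vector $Q-\xi_j$ does not involve $U_j$, and $\xi_j$ has mean zero given the other labels. Let $\xi_j'$ be $\xi_j$ with $U_j$ replaced by an independent copy, and put $\bXi_j=E\{\xi_j'(\xi_j')^T\mid U\}$. By \eqref{eq:lin}, all coordinates of all $\xi_j,\xi_j'$ are at most $\kappa^{-4}$ in absolute value, outside an event of probability smaller than every power of $1/n$. These variables are bounded by a power of $n$, so that event contributes $o(1)$ below. The entry of $\frac12\sum_j\bXi_j$ at $(\ell,s),(k,r)$ is
\[
 2\langle g_s,g_r\rangle\,g_s(U)^T\bW_\ell\bW_kg_r(U).
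\]
Its mean is $2K_0(s,r)\tr(\bW_\ell\bW_k)$. Since $\|\bW_\ell\bW_k\|_{\op}\le C/n$, \eqref{eq:bil} bounds each fixed moment norm of its fluctuation by $O(m^{-1/2}\log n)$. Hence
\begin{equation}\label{eq:cov}
 E\Big\|\frac12\sum_j\bXi_j-\Cov G\Big\|_{\max}\le C\kappa^{-4}.
\end{equation}

Put $S_t=\sqrt t\,Q+\sqrt{1-t}\,G$ and $S_t^j=S_t-\sqrt t\,\xi_j$. Expand $\nabla F(S_t)\cdot\xi_j$ around $S_t^j$ and integrate over $U_j$. The first term vanishes and the second is $\sqrt t\,E\nabla^2F(S_t^j)[\xi_j',\xi_j']$. In the latter, replace $S_t^j$ by $S_t$. Together with Gaussian integration by parts, this gives
\[
 \frac d{dt}EF(S_t)=\frac12E\Big\langle\nabla^2F(S_t),\frac12\sum_j\bXi_j-\Cov G\Big\rangle+\mathcal R_t,
\]
where the two third-order remainders satisfy
\begin{align*}
 |\mathcal R_t|&\le C\kappa^{-1}\sum_jE\sum_i\pi_i(S_t^j)\{\xi_j(i)^2+\xi_j'(i)^2\}+o(1)\\
 &=2C\kappa^{-1}\sum_jE\sum_i\pi_i(S_t^j)(\bXi_j)_{ii}+o(1)
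 \le C'\kappa^{-1}E\max_i\sum_j(\bXi_j)_{ii}+o(1).
\end{align*}
The last step uses $\pi_i(S_t^j)\le e^2\pi_i(S_t)$ and $\sum_i\pi_i(S_t)=1$. By \eqref{eq:cov} the derivative is $o(1)$ uniformly in $t$ and $x$. This proves (b).

By (a), \eqref{eq:metric} and Lemma~\ref{lem:labels}, $T_\ell^\circ-\sup_{\calS}Q_\ell$ is negligible. Part (c) follows from (b), (R3) and Lemma~\ref{lem:gauss}(c).
\end{proof}

\begin{lemma}[Windows containing outliers]\label{lem:out}
Let $3<q<8$, $\beta=\bmc(q)$, $m=n^{\beta+o(1)}$ and $\calS=\Smc(\eps)$. Put $\zeta=(q-3)/2$ if $q\le4$ and $\zeta=1-\beta$ if $q\ge4$. Fix $0<\delta<\min(\zeta,\beta)/100$, and set
\[
 \calE=\calE(\bar bn^{-\delta}),\quad \Delta=\eps n^{20\delta},\quad
 \calE_s=\{j\in\calE:|U_j-t_2|\le\Delta\},\quad
 v_k=1-\beta-k(\zeta-30\delta).
\]
Then Lemma~\ref{lem:approx} applies, and the following hold.
\begin{enumerate}
\item[(a)] Fix $k\ge1$. If $v_k<0$, then w.h.p.\ no triple has $|\calE_s|\ge k$. Otherwise the supremum of $Q(s)$ over $s\in\Smc(\eps/2)$ with $|\calE_s|\ge k$ is at most $\{\sqrt{v_k}+o_p(1)\}\sqrt{2\log n}$.
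\item[(b)] Up to a negligible error, $D_\lambda(s)=Q(\hat s)+\sum_{i,j\in\calE_{\hat s}}M_{ij}g_{\hat s}(U_i)g_{\hat s}(U_j)$.
\item[(c)] The supremum of $D_\lambda(s)$ over those $s$ with $\calE_{\hat s}=\emptyset$ differs negligibly from $T^\circ$, and $T^\circ=\{\sqrt{1-\beta}+o_p(1)\}\sqrt{2\log n}$.
\item[(d)] If $\mathcal G\subset\calE$ is nonempty, is determined by $\bX$, and has $M_{jj}>0$ for $j\in\mathcal G$, then
\[
 T_\lambda\ge\{1-o_p(1)\}\eps^{-1}\min_{j\in\mathcal G}M_{jj}+\sqrt{2\log|\mathcal G|}-o_p(\sqrt{\log n}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
W.h.p.\ $|\calE|\le n^{2+8\delta}\bar b^{-q}$. Since $n^2\bar b^{-q}n^{\beta-1}=n^{-\zeta}$,
\begin{equation}\label{eq:sparse}
 |\calE|\Delta\le n^{-\zeta+29\delta}.
\end{equation}
By Lemma~\ref{lem:entries}, $\sigma(\bM)^2/\eps$ is negligible, $\|\bM\|_{\max}\prec\eps$, and $M_{ij}\prec\eps n^{-\delta}$ outside $\calE\times\calE$. Thus Lemma~\ref{lem:approx} applies.

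\emph{Part (a).} Cut $[0,1]$ into cells of length at most $\eps$, using at most $2/\eps$ cells. Let $N_k$ count the cells whose $\Delta$-neighbourhood contains at least $k$ labels from $\calE$. Then $E(N_k\mid\bX)\le2\eps^{-1}(3\Delta|\calE|)^k$, so $N_k\le n^{v_k}$ w.h.p.\ by \eqref{eq:sparse}. Apply Lemmas~\ref{lem:approx}(b) and \ref{lem:gauss}(a).

\emph{Part (b).} By \eqref{eq:match}, $D_\lambda(s)-Y(\hat s)$ is negligible. Let $\bM_{\calE}$ keep the $\calE\times\calE$ block of $\bM$, and put $\bB=\bM-\bW-\bM_{\calE}$. The quantities $\|\bB\|_F$, $\sigma(\bB)/\sqrt\eps$, $\|\bB\|_{\max}/\eps$ and $|\tr\bB|\le|\calE|\|\bM\|_{\max}$ are negligible. By \eqref{eq:unif}, so is the contribution of $\bB$ to $Y$.

Next, $\|\bM_{\calE}\|_{\op}\prec\eps n^{8\delta}$. For $q\le4$ this follows from $\|\bM\|_{\op}\le Cn^{-1/2}$, and for $q\ge4$ from $|\calE|\le n^{8\delta}$. By (a), every interval of length $2\Delta$ contains at most $C$ labels from $\calE$. A label from $\calE\setminus\calE_{\hat s}$ in the support of $g_{\hat s}$ lies in an interval of $\hat s$ of some length $l>\Delta$. That interval contains at most $Cl/\Delta$ labels from $\calE$, and $g_{\hat s}^2\le1/l$ on it. Hence
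\[
 \sum_{j\in\calE\setminus\calE_{\hat s}}g_{\hat s}(U_j)^2\le\frac C\Delta,\qquad
 \sum_{j\in\calE}g_{\hat s}(U_j)^2\le\frac C\eps .
\]
The terms of $\bM_{\calE}$ with an index outside $\calE_{\hat s}$ therefore contribute at most $C\|\bM_{\calE}\|_{\op}(\eps\Delta)^{-1/2}\prec n^{-2\delta}$.

\emph{Part (c).} The size of $T^\circ$ follows from Lemmas~\ref{lem:approx}(c) and \ref{lem:gauss}(b). Since $v_1<1-\beta$, part (a) shows that w.h.p.\ the maximum of $Q(\hat s)$ is attained where $\calE_{\hat s}=\emptyset$. Now use (b).

\emph{Part (d).} Call $j\in\mathcal G$ isolated if $U_j$ is more than $2\Delta$ away from $0$, from $1$ and from all other labels from $\calE$. By \eqref{eq:sparse} and Markov's inequality, at least half of $\mathcal G$ is isolated w.h.p. For isolated $j$, the triples
\[
 r_j=(U_j-\eps/2,\ U_j+\eps/2,\ U_j+\eps\log n)\in\Smc(\eps)
\]
have disjoint supports, so the $G(r_j)$ are independent standard normal variables. Lemma~\ref{lem:approx}(b) gives $\max_jQ(r_j)\ge\sqrt{2\log|\mathcal G|}-o_p(\sqrt{\log n})$. By Lemma~\ref{lem:labels} there is $s_j\in\calS$ with $\hat s_j$ within $C\theta\eps$ of $r_j$. Then $\calE_{\hat s_j}=\{j\}$, $g_{\hat s_j}(U_j)^2=\{1+o(1)\}/\eps$, and $Q(\hat s_j)-Q(r_j)$ is negligible. Apply (b).
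\end{proof}

For $r=(0,t,1)$ put $f_t(u)=1\{u\le t\}-t$. Then $g_r=-f_t/\sqrt{t(1-t)}$ and $f_t^2=(1-2t)f_t+t(1-t)$. Since $\tr\bM=0$,
\begin{equation}\label{eq:Ysc}
 Y(r)=\frac1{t(1-t)}\sum_{i\ne j}M_{ij}f_t(U_i)f_t(U_j)+\frac{1-2t}{t(1-t)}\sum_jM_{jj}f_t(U_j).
\end{equation}

\begin{lemma}[Many outliers]\label{lem:many}
Let $0<\beta<1$, $u=n^{\beta-1}$ and $m_n\le n^\beta$. Suppose that $\|\bM\|_{\max}\prec u$ and that $\sigma(\bM)^2\ge un^{c}$ w.h.p. Then $T_\lambda\ge n^{c/3}$ w.h.p.\ for both scans.
\end{lemma}

\begin{proof}
Both scan sets contain $\Ssc(u)$. Fix $k$ and take $t=2^iu$ for $i=1,\ldots,k$. The first term in \eqref{eq:Ysc} has conditional variance at most $2\|\bM\|_F^2$, so it is $O_p(1)$. We have $\|\bM\|_{\max}=o_p\{\sigma(\bM)\sqrt u\}$. By Lindeberg's theorem, the $k$ variables $\sum_jM_{jj}f_t(U_j)/\{\sigma(\bM)\sqrt t\}$ converge jointly to a stationary standard Gaussian sequence with correlations $2^{-|i-i'|/2}$. This sequence is ergodic, so the probability that one of its first $k$ terms exceeds one tends to one as $k\to\infty$. When one of the $k$ variables exceeds one, the second term in \eqref{eq:Ysc} is at least $2^{-k}n^{c/2}$ for large $n$. Apply \eqref{eq:matchsc} with trimming $u$, and then let $k\to\infty$.
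\end{proof}

\begin{lemma}[Laws with prescribed atoms]\label{lem:law}
Suppose $x_n\to\infty$, $p_n>0$ and $p_nx_n^q\to0$ along a subsequence. There is a symmetric $Z$ with variance one and $E|Z|^q<\infty$ such that, along a further subsequence, $\Pbb(|Z|=x_n)=p_n$ and $n^2\Pbb(|Z|>x_n)\to0$.
\end{lemma}

\begin{proof}
Choose $n_k$ so sparse that $x_{n_k}>2$ is increasing, $\sum_kp_{n_k}x_{n_k}^q<1/2$ and $n_k^2\sum_{i>k}p_{n_i}\to0$. Put mass $p_{n_k}/2$ at each of $\pm x_{n_k}$. Split the remaining mass equally between $\pm x_0$, where $x_0\in(0,1)$ makes the variance one.
\end{proof}

The negative results use two further facts. First, increasing the trimming can only decrease $T_\lambda$. Second, $\eps_n\ge1/n$, so Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:reject}
 \min_\ell T_{\lambda_\ell}\ge2\sqrt{\log n}\ \text{ w.h.p.}\quad\Longrightarrow\quad P_{\CCT}\to0\ \text{ in probability}.
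\end{equation}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
For (i), Lemma~\ref{lem:entries}(a) and (b) and the definition of $\bmc$ show that $\sigma(\bM)^2/\eps$ and $\|\bM\|_{\max}/\eps$ are negligible. Take $\calE=\emptyset$. By \eqref{eq:match}, and by \eqref{eq:unif} applied to the diagonal of $\bM$, the difference $D_\lambda(s)-Q(\hat s)$ is negligible. Lemma~\ref{lem:approx}(c) proves (i). This argument applies to both scans.

For (ii), we have $\Pbb(|Z|\ge x)\asymp x^{-d}$, and Lemma~\ref{lem:entries} is available for every $q\in(2,d)$. First let $d<3$. Lemma~\ref{lem:entries}(d) with $x_n=\sqrt n\log n$ and $c_n=1/\log n$ gives $\sigma(\bM)^2\ge n^{1-d/2-o(1)}$ w.h.p. Choose $\beta$ with
\[
 \max\{1/2,\ 2-d/2-\eta\}<\beta<2-d/2.
\]
Since $\|\bM\|_{\max}\le Cn^{-1/2}$, Lemma~\ref{lem:many} applies for every ridge value. The claim follows from \eqref{eq:reject}.

Now let $3\le d<8$ and $\beta=\bmc(d)$. Taking $q$ arbitrarily close to $d$ in Lemma~\ref{lem:entries} gives $\|\bM\|_{\max}\prec n^{\beta-1}$ and $\sigma(\bM)^2\prec n^{\beta-1}$. Use part (d) with $x_n=n^{\min(1/2,2/d)}/\log n$ and $c_n=1/\log n$. It provides an index $j$, determined by $\bX$, with $M_{jj}\ge cn^{\beta-1}/\log^3n$ for every ridge value. Increase the trimming to $\eps=n^{\beta-1-\delta}$, where $\delta=\min(\eta,\beta/10)$, and put
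\[
 r=(U_j-\eps,\ U_j+\eps,\ U_j+3\eps).
\]
W.h.p.\ $r\in\Smc(2\eps)$. Given $\bX$ and $U_j$, the variable $Y(r)$ has mean
\[
 M_{jj}\{1/(4\eps)-1\}\ge cn^\delta/\log^3n
\]
and variance at most $C\{1+\|\bM\|_{\op}^2/\eps+\sigma(\bM)^2/\eps\}\prec n^\delta$. By Chebyshev's inequality, $Y(r)\ge n^{2\delta/3}$ w.h.p. The triple $r$ matches some $s\in\Smc(\eps)$. The error in \eqref{eq:match} is $\prec n^{\delta-(\beta-\delta)/3}$, which is negligible. Thus $T_\lambda\ge n^{\delta/2}$ w.h.p., and \eqref{eq:reject} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Let $\beta=4/q-1/2$ and $\omega_n=m_nn^{-\beta}\sqrt{\log n}$. Suppose $\liminf\omega_n>0$. It suffices to consider subsequences on which $\log m/\log n$ converges. If the limit exceeds $\beta$, Theorem~\ref{thm:exp} applies. Otherwise Lemma~\ref{lem:out} applies, with $v_1=30\delta<1-\beta$ and $v_2<0$. So w.h.p.\ every $\calE_{\hat s}$ has at most one element. By Lemma~\ref{lem:entries}(c), the sum in Lemma~\ref{lem:out}(b) is then at most
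\[
 2\eps^{-1}\max_j|M_{jj}|=o_p(n^\beta/m)=o_p(\sqrt{\log n}).
\]
Consequently $D_\lambda(s)\le\{\sqrt{30\delta}+o_p(1)\}\sqrt{2\log n}$ uniformly over $s$ with $\calE_{\hat s}\ne\emptyset$. By Lemma~\ref{lem:out}(c), $T_\lambda-T^\circ$ is negligible. Lemma~\ref{lem:approx}(c) gives asymptotic exactness.

Suppose instead that $\omega_n\to0$ along a subsequence. Increase the trimming so that $1/\log n\le\omega_n\to0$ there. Put
\[
 x_n=\omega_n^{1/4}n^{2/q},\qquad p_n=n^{-2}\omega_n^{-1/2},\qquad c_n=\omega_n^{1/4}.
\]
Then $p_nx_n^q=\omega_n^{q/4-1/2}\to0$ and $n^2p_n\to\infty$. Take the law and subsequence from Lemma~\ref{lem:law}. By Lemma~\ref{lem:entries}(d), w.h.p.\ some $j$ in the set $\calE$ of Lemma~\ref{lem:out} has $M_{jj}\ge c\,\omega_n^{3/4}n^{\beta-1}$ for every ridge value. Lemma~\ref{lem:out}(d) with $\mathcal G=\{j\}$ gives
\[
 T_\lambda\ge\{c\,\omega_n^{-1/4}-o_p(1)\}\sqrt{\log n}.
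\]
Thus \eqref{eq:reject} applies along the subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

\begin{proof}
Write $\chi_\ell=\chi(\lambda_{\ell,0})$, so that $\chi_1<\cdots<\chi_L$. Suppose $\liminf m_n/m_n^*>1$. As in the previous proof, we may assume $m=n^{1/2+o(1)}$. In Lemma~\ref{lem:out},
\[
 2v_k=1-k(q-3)+60k\delta,\qquad T^\circ=\{1+o_p(1)\}\sqrt{\log n}.
\]
For small $\delta$, w.h.p.\ only values $k=|\calE_{\hat s}|$ with $k(q-3)\le1$ occur. Use the eigenvalue bound in Lemma~\ref{lem:hat} and $g_{\hat s}^2\le\{1+o(1)\}/\eps$. The sum in Lemma~\ref{lem:out}(b) is then at most $\{\chi_L+o_p(1)\}k\sqrt n/m$. So there is $c>0$, not depending on $\delta$, such that for $k\ge1$
\[
 \frac{D_\lambda(s)}{\sqrt{\log n}}\le\sqrt{1-k(q-3)+60k\delta}+(1-c)k\big(1-\sqrt{4-q}\big)+o_p(1).
\]
The function $x\mapsto1-\sqrt{1-x}$ is convex on $[0,1]$ and vanishes at zero. Hence
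\[
 k\big(1-\sqrt{4-q}\big)\le1-\sqrt{1-k(q-3)}.
\]
For small $\delta$ the bound on $D_\lambda(s)/\sqrt{\log n}$ is therefore strictly below one for each of these finitely many $k$. By Lemma~\ref{lem:out}(c), $T_\lambda-T^\circ$ is negligible, and Lemma~\ref{lem:approx}(c) gives asymptotic exactness.

Now suppose $\limsup m_n/m_n^*<\kappa_0<1$. Take $d\in(q,4)$ so close to $q$ that
\begin{equation}\label{eq:d}
 \big(1-\sqrt{4-q}\big)/\kappa_0+\sqrt{4-d}>1.
\end{equation}
Lemma~\ref{lem:entries}(d) with $x_n=\sqrt n\log n$ and $c_n=1/\log n$ gives a set $\mathcal G\subset\calE$ of at least $n^{2-d/2-o(1)}$ indices with $(\bM_\ell)_{jj}\ge\{\chi_\ell-o_p(1)\}n^{-1/2}$. Whenever $m\asymp m_n^*$, Lemma~\ref{lem:out}(d) yields
\begin{equation}\label{eq:lower}
 T_{\lambda_\ell}\ge\chi_\ell\sqrt n/m+\{\sqrt{4-d}-o_p(1)\}\sqrt{\log n}.
\end{equation}
Pass to a subsequence on which $m_n/m_n^*$ converges. If the limit is zero, increase the minimum length to $(\chi_1/2)\sqrt{n/\log n}$. Then \eqref{eq:lower} and \eqref{eq:reject} prove the claim.

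If the limit is positive, then $\sup_{\calS}G=\{1+o_p(1)\}\sqrt{\log n}$. By \eqref{eq:d} and \eqref{eq:lower}, $P_{\lambda_L}\to0$ in probability. It remains to exclude cancellation in the Cauchy sum. By Lemmas~\ref{lem:out}(c) and \ref{lem:approx}(c), each $P_{\lambda_\ell}$ is bounded above by an asymptotically uniform variable. Hence the negative part of each Cauchy term is $O_p(1)$. The sum tends to infinity in probability, so $P_{\CCT}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}

\begin{proof}
For $q\le3$ the positive statement was shown in the proof of Theorem~\ref{thm:exp}(i). For $q>3$ we may assume that $q\le4$ and that $\eta$ is small. Take
\[
 b=n^{1/(2q-4)+\eta/4},\qquad \calE=\calE(b).
\]
Then $n^{1/q+\eta/4}\le b\le\sqrt n$, so $|\calE|/n$ is negligible. Lemma~\ref{lem:entries}(b) gives $\|\bW\|_{\max}\prec b^2n^{-3/2}\le\eps n^{-\eta/2}$. Thus Lemma~\ref{lem:approx} applies.

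The difference $Y(r)-Q(r)$ is the right side of \eqref{eq:Ysc} with $\bM-\bW$ in place of $\bM$. The processes $f_t(U_j)/(1-t)$ are independent martingales in $t$, so their pairwise products are martingales too. Let $\eps/2\le u\le1/2$ and condition on $\bX$. By Doob's inequality, the supremum of the absolute first term over $t\in[u/2,u]$ has second moment at most $C\|\bM-\bW\|_F^2$. This is negligible by \eqref{eq:W}. By Doob's inequality, (R1) and Lemma~\ref{lem:entries}(a), the corresponding supremum of the second term has moment of order $q/2$ at most
\[
 Cu^{1-q/2}\sum_j|M_{jj}|^{q/2}=O_p(m^{1-q/2}n^{1-q/4})=O_p(n^{-\eta(q/2-1)}).
\]
Sum over $O(\log n)$ dyadic values of $u$, and use symmetry for $t\ge1/2$. It follows that $Y-Q$ is negligible on $\Ssc(\eps/2)$. By \eqref{eq:matchsc} and Lemma~\ref{lem:approx}(a), $T_\lambda-T^\circ$ is negligible. Lemma~\ref{lem:approx}(c) gives asymptotic exactness.

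For the negative statement with $q<3$, use the Student law with $d\in(q,3)$ close to $q$. The proof of Theorem~\ref{thm:exp}(ii) rests in this case on Lemma~\ref{lem:many}, which covers both scans.

Finally let $3\le q<4$. Then $\bsc(q)>2/q-1/2>0$, so we can choose $\beta$ with
\[
 \max\{\bsc(q)-\eta,\ 2/q-1/2\}<\beta<\bsc(q).
\]
Put $x_n^2=n^{\beta+1/2}$, $p_n=x_n^{-q}/\log n$ and $u=n^{\beta-1}=x_n^2n^{-3/2}$. Note that $n^{1/q+c}\le x_n\le\sqrt n$. Take the law and subsequence from Lemma~\ref{lem:law}. W.h.p.\ $\calE(x_n)$ is empty, so Lemma~\ref{lem:entries}(b) gives $\|\bM\|_{\max}\prec u$. Part (d) with $c_n=1/\log n$ gives, w.h.p.,
\[
 \frac{\sigma(\bM)^2}u\ge n^{2-o(1)}x_n^{-q}u=n^{(q/2-1)\{\bsc(q)-\beta\}-o(1)}.
\]
Lemma~\ref{lem:many} and \eqref{eq:reject} complete the proof.
\end{proof}

\end{document}
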